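\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{mdl}{Model}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Zh}{\widehat{Z}}
\newcommand{\Rc}{R_{\mathrm{cov}}}
\newcommand{\Rg}{R_{\mathrm{Gauss}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Bayes}{Bayes}

\title{Hidden Integrality without Separation: Convex Relaxation\\ Matches the Oracle for Every Configuration of Centers}
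\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study clustering under mixture models with arbitrary centers and weights. Fei and Chen bounded the error of a semidefinite programming (SDP) relaxation by that of an oracle who knows the centers, assuming that the clusters have equal sizes and that the squared signal-to-noise ratio is at least of the order of their number $k$. We prove an oracle inequality that needs \emph{no separation condition}. It concerns a new relaxation whose only input, besides the data, is a convex class of noise distributions. The error of this relaxation is at most a universal constant times the worst-case Bayes error for the same centers and weights, with the noise doubled. The inequality is deterministic, it tolerates outliers and a semi-random adversary, and the factor two is best possible.

For noise with bounded covariance the relaxation runs in polynomial time. Its error is minimax optimal \emph{for each configuration of centers and weights separately}, up to a universal constant and an additive term $k(d+\log n)/n$. We characterize this optimal error by a packing problem for ellipsoids. In particular, constant separation suffices for centers of bounded doubling dimension, however large $k$ and $d$ are. For sub-Gaussian noise, a relaxation of quasi-polynomial size attains the Bayes error of the Gaussian mixture with the same centers, up to constant factors in the error and in the noise level.
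\end{abstract}

\section{Introduction}

We consider $n$ points in $\R^d$ scattered around $k$ centers, and we wish to tell which center produced which point. This task comes in two versions:
\begin{itemize}
\item \textbf{Classification:} the centers, weights and noise distributions are known, and each point is labeled on its own;
\item \textbf{Clustering:} they are unknown, and the groups must be inferred from the unlabeled points.
\end{itemize}
The first version is solved by the Bayes rule. The second leads to non-convex problems such as k-means, and convex relaxation is one of the main tractable approaches to it.

Fei and Chen \cite{FC} connected the two versions through a property they call \emph{hidden integrality}. The solution of their SDP relaxation is fractional, and yet
\begin{equation}\label{eq:informal}
\text{error(relaxation)}\lesssim\text{error(oracle)},
\end{equation}
where the oracle knows the centers and faces noise enlarged by a constant factor. They prove this for sub-Gaussian noise and clusters of equal size, under a condition that includes $\Delta^2/\tau^2\gtrsim k$. Here $\Delta$ is the smallest distance between two centers and $\tau$ is the noise level. They ask whether this dependence on $k$ is intrinsic to the SDP approach. They also ask for bounds that reflect unequal pairwise separations and that survive outliers and misspecification.

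All the general guarantees that we know of carry a similar condition, which compares distances between centers with a function of $k$, $d$ or the smallest weight. Such conditions are tight for a few extremal configurations, such as the regular simplex. They say little about the others. For example, an oracle can classify points around any number of centers placed along a curve once $\Delta/\tau$ is a large constant. Whether one can also \emph{cluster} them, when the curve is unknown and the noise is high-dimensional and heavy-tailed, is not answered by these guarantees.

In this paper we show that an inequality of the form \eqref{eq:informal} holds for every configuration. In this sense clustering is no harder than classification.

\subsection{Our Contributions}

Fix a convex class $\cP$ of noise distributions, for example those with covariance at most $\tau^2I$. Let $R(\cP)$ be the largest Bayes error that noise from $\cP$ can cause, for the centers and weights at hand. We introduce the \emph{meeting-point relaxation}, which receives $\cP$ and the data, but not $k$ or the cluster sizes. We prove (Theorem~\ref{thm:main}) that
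\begin{equation}\label{eq:informal2}
\text{error(relaxation)}\lesssim R(2\cP)+\text{fraction of outliers}.
\end{equation}
Nothing is assumed about the centers, the weights, $k$ or $d$. Our oracle faces the least favorable noise in the class, whereas the oracle of \cite{FC} faces a multiple of the realized noise. The factor $2$ in \eqref{eq:informal2} cannot be lowered by any algorithm (Proposition~\ref{prop:lower}).

\subsubsection{Consequences}

For mixtures with bounded covariance, the doubling costs only a constant factor in the error. We obtain a polynomial-time algorithm with
\[
\text{error(relaxation)}\lesssim R(\cP)+\text{fraction of outliers}+\frac{k(d+\log n)}{n},
\]
also in the presence of a semi-random adversary (Theorem~\ref{thm:cov}). The first term is unavoidable even with known centers and unlimited computation. For large samples, therefore, no configuration of centers exhibits more than a constant gap between statistics and computation in this model.

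We then determine $R(\cP)$ (Theorem~\ref{thm:geom}). Within a factor of $4$, it is the least cost of surrounding the centers by disjoint ellipsoids, where an ellipsoid costs the trace of its matrix. Within a factor of order $\log k$, which is tight, its maximum over the weights is governed by one spectral parameter of the centers.

For sub-Gaussian mixtures, a higher level of the relaxation competes with the Bayes rule of the \emph{Gaussian} mixture having the same centers (Theorem~\ref{thm:sg}). This requires quasi-polynomial time and sample size in general.

\subsubsection{The Mechanism}

If the points $h_i=\mu+g_i$ and $h_j=\mu+g_j$ share a center, then they meet when each is given the other's noise: $h_i+g_j=h_j+g_i$. Our relaxation looks for a fractional pairing of the data in which paired points can be made to meet, each point using extra noise from $\cP$. When two points from \emph{different} clusters meet, their meeting point has two explanations, and not even the oracle can label it correctly for both. Every feasible solution is thus a lower-bound construction for the oracle. Its mass on wrong pairs is therefore at most twice the oracle's error.

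\subsection{Paper Organization}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setup} describes the models and the relaxation, and Section~\ref{sec:main} states the results. The theorems are proved in Sections~\ref{sec:pfmain}--\ref{sec:pfgeom}, and Section~\ref{sec:conclusion} lists open problems. The Appendix contains the remaining proofs.

\section{Related Work}\label{sec:related}

SDP relaxations of k-means go back to Peng and Wei \cite{PW}. For mixtures with $\Delta^2/\tau^2\gtrsim k$, polynomial error bounds appear in \cite{MVW} and exponential ones in \cite{FC,GV}. For Gaussian mixtures, sharp results are known for exact recovery \cite{CY} and, recently, for partial recovery with growing $k$ \cite{Sharp}. The semi-random model is due to Awasthi and Vijayaraghavan \cite{AV}.

Deterministic spectral conditions for clustering are given in \cite{KK,AS}. Methods from robust statistics \cite{CSV,DKKLT,DKLP} cluster equal-weight mixtures with bounded covariance when $\Delta^2/\tau^2\gtrsim k$, in some cases up to logarithms. This is optimal for the worst configuration of centers. Of the earlier algorithms, the closest to ours is difference-of-pairs filtering \cite{DKKPP}, which retains a graph on the data whose edge differences have bounded moments overall. We instead split each difference between its two endpoints and impose a separate constraint at every vertex.

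With higher moments, sum-of-squares methods reach $\Delta^2/\tau^2\gtrsim\log k$ in quasi-polynomial time \cite{HL,KSS}, and by \cite{DHPT} they apply to all sub-Gaussian noise. Statistical query lower bounds \cite{DKPZ} indicate that super-polynomial cost is needed there. For spherical Gaussians, see \cite{RV} for the worst-case statistical limit, \cite{LL} for a polynomial-time algorithm near it, and \cite{CV} for low-degree lower bounds. These results are again stated in terms of the minimum separation.

Classification with known means and covariance bounds is a classical subject, and its connection with semidefinite duality appears in \cite{LEBJ,VBC}. Theorem~\ref{thm:geom}(a) is a duality of this type. The proof of Theorem~\ref{thm:geom}(b) uses a discrete form of Eldan's stochastic localization \cite{Eldan}.

\section{Models and Algorithms}\label{sec:setup}

\subsection{Notations}

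We write $\|u\|$ for the Euclidean norm and $\delta_x$ for the point mass at $x$. A matrix $M$ has rows $M_{i\bullet}$, entrywise $\ell_1$ norm $\|M\|_1$, Frobenius norm $\|M\|_F$ and spectral norm $\|M\|_{\rm op}$. The letter $C$ denotes universal constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. We abbreviate ``sum of squares of polynomials'' to SoS. We will use the fact that a nonnegative homogeneous polynomial in two variables is SoS.

\subsection{Mixture Models}

Let $\mu_1,\dots,\mu_k\in\R^d$ be distinct centers, with $k\ge2$. Set $\Delta_{ab}:=\|\mu_a-\mu_b\|$, $\Delta_a:=\min_{b\ne a}\Delta_{ab}$ and $\Delta:=\min_a\Delta_a$.

\begin{mdl}[Semi-random mixture with bounded covariance and outliers]\label{mdl:cov}
The set $[n]$ is partitioned into nonempty clusters $C_1^*,\dots,C_k^*$ with weights $\pi_a:=|C_a^*|/n$. The vectors $g_1,\dots,g_n$ are independent and satisfy $\E g_ig_i^\top\preceq\tau^2I$. An adversary who sees everything chooses $\alpha_i\in[0,1]$ and sets
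\[
h_i=\mu_a+\alpha_ig_i,\qquad i\in C_a^*.
\]
It then replaces at most $\varepsilon n$ of the $h_i$ by arbitrary vectors. We observe the resulting points.
\end{mdl}

\begin{mdl}[Sub-Gaussian version]\label{mdl:sg}
In Model~\ref{mdl:cov}, assume moreover that $\E e^{\ip{g_i}{u}}\le e^{\tau^2\|u\|^2/2}$ for all $i$ and $u$.
\end{mdl}

The models of \cite{FC} correspond to Model~\ref{mdl:sg} with equal weights and $\varepsilon=0$. The error of a partition of $[n]$, relative to disjoint sets $C_1,\dots,C_k$, is
\[
\err:=1-\frac1n\max\sum_{a}|C_a\cap B_a|.
\]
In the maximum, each $B_a$ is empty or a block of the partition, and no block is used twice. Under the two models we take $C_a=C_a^*$.

\subsection{Noise Classes}

A \emph{noise class} is a set $\cP$ of probability laws on $\R^d$ with two properties:
\begin{enumerate}
\item[(N1)] $\cP$ contains $\delta_0$ and is closed under finite mixtures;
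\item[(N2)] if $\xi$ and $\xi'$ have laws in $\cP$, then so do $-\xi$ and $(\xi+\xi')/2$, whatever the dependence between $\xi$ and $\xi'$.
\end{enumerate}
We write $s\cP$ for the set of laws of $s\xi$, where $\xi$ has its law in $\cP$.

Our main examples are the \emph{moment classes}. Given $c_1,\dots,c_t>0$, let $\cM(c_1,\dots,c_t)$ consist of the laws with finite moments of order $2t$ for which
\[
c_l\|u\|^{2l}-\E\ip{\xi}{u}^{2l}\quad\text{is SoS in }u,\qquad l=1,\dots,t.
\]
Property (N1) is clear, and (N2) holds because $\frac12(y^{2l}+z^{2l})-(\frac{y+z}2)^{2l}$ is SoS. The class $\cM(\tau^2)$, with $t=1$, consists of the laws with $\E\xi\xi^\top\preceq\tau^2I$.

\subsection{The Meeting-Point Relaxation}

Let $\cZ(\cP)$ be the set of symmetric $n\times n$ matrices $Z\ge0$ with $Z\mathbf 1=\mathbf 1$ for which there are \emph{meeting points} $x_{ij}=x_{ji}\in\R^d$ such that
\begin{equation}\label{eq:feasible}
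\sum_jZ_{ij}\,\delta_{x_{ij}-h_i}\in\cP\qquad\text{for every }i\in[n].
\end{equation}
This set contains uninformative solutions such as the identity matrix. We select a solution whose rows vary as little as possible along \emph{every} feasible pairing:
\begin{equation}\label{eq:program}
\min_{Z\in\cZ(\cP)}\Psi(Z),\qquad
\Psi(Z):=\sup_{W\in\cZ(\cP)}\frac1n\sum_{i,j}W_{ij}\|Z_{i\bullet}-Z_{j\bullet}\|_1.
\end{equation}
The function $\Psi$ is convex. An \emph{$\eta$-solution} is a feasible point whose value is within $\eta$ of the infimum.

For $\cP=\cM(\tau^2)$, condition \eqref{eq:feasible} is equivalent to the existence of vectors $m_{ij}$ and matrices $S_{ij}$ with
\[
\begin{pmatrix}Z_{ij}&m_{ij}^\top\\ m_{ij}&S_{ij}\end{pmatrix}\succeq0,\qquad
m_{ij}-m_{ji}=Z_{ij}(h_j-h_i),\qquad \sum_jS_{ij}\preceq\tau^2I.
\]
This is the case $t=1$ of the next proposition, which is proved in Appendix~\ref{app:sdp}. As is customary, we count solving an SDP of polynomial size as a polynomial-time operation.

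\begin{prop}\label{prop:sdp}
Let $\cP=\cM(c_1,\dots,c_t)$. Then $\cZ(\cP)$ is a projection of the compact feasible set of an SDP of size polynomial in $n$ and $(d+1)^t$. A $(1/n)$-solution of \eqref{eq:program} can be found by solving $O(n^3)$ SDPs of such size.
\end{prop}

\subsection{Explicit Clustering}

We round by the greedy method of \cite{MMV,FC}, without its constraint on cluster sizes.

\begin{alg}[Rounding of $\Zh$]\label{alg:round}
Start with $V=[n]$, and repeat the following while $V\neq\emptyset$.
\begin{enumerate}
\item For each $i\in V$, let $B(i):=\{j\in V:\|\Zh_{i\bullet}-\Zh_{j\bullet}\|_1\le2/3\}$.
\item Output a largest of these sets and delete it from $V$.
\end{enumerate}
\end{alg}

By \emph{the estimator for $\cP$} we mean Algorithm~\ref{alg:round} applied to a $(1/n)$-solution of \eqref{eq:program}.

\section{Main Results}\label{sec:main}

\subsection{The Oracle}

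Suppose that a label $a$ is drawn from $\pi$ and that $\mu_a+\xi$ is observed, with $\xi\sim P_a$. An oracle who knows $\mu$, $\pi$ and $P_1,\dots,P_k$ has error
\[
\Bayes(P_1,\dots,P_k):=\inf_{f:\R^d\to[k]}\sum_a\pi_aP_a\{\xi:f(\mu_a+\xi)\ne a\}.
\]
Keeping $\mu$ and $\pi$ fixed, we define
\[
R(\cP):=\sup_{P_1,\dots,P_k\in\cP}\Bayes(P_1,\dots,P_k),\qquad \Rc(\tau):=R(\cM(\tau^2)).
\]
We write $\Rg(\tau)$ for the Bayes error when every $P_a$ is $\mathcal N(0,\tau^2I)$.

\begin{fact}\label{fact:scale}
For $s\ge1$ and $\cM=\cM(c_1,\dots,c_t)$ we have $R(s\cM)\le s^{2t}R(\cM)$. For any noise class, restricting the supremum in $R(\cP)$ to symmetric laws lowers it by at most a factor of $2$.
\end{fact}
\begin{proof}
If $P_a'\ge\beta P_a$ as measures for all $a$, then $\Bayes(P')\ge\beta\Bayes(P)$. For the first claim take $P_a'=s^{-2t}P_a+(1-s^{-2t})\delta_0$, which lies in $\cM$ when $P_a\in s\cM$. For the second, average $P_a$ with its reflection.
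\end{proof}

\subsection{Errors of the Relaxation and the Oracle}

Our main theorem makes no probabilistic assumption. Let $C_1,\dots,C_k$ be disjoint subsets of $[n]$, and let $O$ be the set of remaining indices. The nonempty sets $C_a$ and the singletons of $O$ are called the \emph{true blocks}. Let $Z^*_{ij}:=1/|B|$ if $i$ and $j$ lie in the same true block $B$, and $Z^*_{ij}:=0$ otherwise. Note that $\|Z^*\|_1=n$.

\begin{thm}[Oracle bounds relaxation]\label{thm:main}
Let $\cP$ be a noise class, and let $\pi$ be a probability vector with $|C_a|\le\pi_an$ for all $a$. Suppose that
\begin{equation}\label{eq:empirical}
\frac1{|C_a|}\sum_{i\in C_a}\delta_{h_i-\mu_a}\in\cP\qquad\text{for every nonempty }C_a.
\end{equation}
Put $\rho:=R(2\cP)+|O|/n$. Then every $\eta$-solution $\Zh$ of \eqref{eq:program}, and its rounding by Algorithm~\ref{alg:round}, satisfy
\[
\frac{\|\Zh-Z^*\|_1}{\|Z^*\|_1}\le8\rho+\eta\qquad\text{and}\qquad\err\le49\rho+6\eta.
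\]
\end{thm}

The proof is in Section~\ref{sec:pfmain}. It also shows that for clusters of equal size no objective is needed.

\begin{cor}[Equal sizes]\label{cor:equal}
In Theorem~\ref{thm:main}, suppose that $|C_a|=n/k$ for all $a$. Then every $Z\in\cZ(\cP)$ with entries at most $k/n$ satisfies $\|Z-Z^*\|_1\le4R(2\cP)\|Z^*\|_1$.
\end{cor}

For equal sizes and $\cP=\cM(\tau^2)$, even $\tau$ can be unknown, since minimizing $\tau^2$ subject to these constraints is a single SDP. One may also add the constraint $\frac knY\in\cZ(\cP)$ to the SDP of \cite{FC}. Their proofs use only that the solution is feasible for their SDP and at least as good as the truth. Under \eqref{eq:empirical}, their bounds and Corollary~\ref{cor:equal} then hold simultaneously.

\subsection{Mixtures with Bounded Covariance}

\begin{thm}[Oracle error in polynomial time]\label{thm:cov}
Under Model~\ref{mdl:cov}, with probability at least $1-1/n$, the estimator for $\cM(44\tau^2)$ satisfies
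\[
\err\lesssim\Rc(\tau)+\varepsilon+\frac{k(d+\log n)}n.
\]
\end{thm}

The proof is in Section~\ref{sec:pfrandom}. A known anisotropic bound $\E g_ig_i^\top\preceq\Sigma$, with $\Sigma\succ0$, is covered by passing to $\Sigma^{-1/2}h_i$.

We next express $\Rc$ geometrically. For $Q_a\succeq0$, consider the possibly degenerate ellipsoid
\[
E_a:=\{x:(x-\mu_a)^\top Q_a(x-\mu_a)<1\}.
\]
Define the \emph{packing cost}
\[
\Theta(\tau):=\inf\Big\{\sum_{a\notin T}\pi_a+\tau^2\sum_{a\in T}\pi_a\Tr Q_a\ :\ T\subseteq[k],\ \ (E_a)_{a\in T}\text{ pairwise disjoint}\Big\}.
\]
For a probability vector $p$ on $[k]$, let $\Cov_p$ be the covariance matrix of $\mu_A$ with $A\sim p$. Define the \emph{spectral separation}
\[
\Lambda:=\min\big\{\|\Cov_p\|_{\rm op}:\ \max_ap_a\le1/2\big\}.
\]

\begin{thm}[Geometry of the optimal error]\label{thm:geom}
The following hold for all centers and all $\tau>0$.
\begin{enumerate}
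\item[(a)] For every $\pi$, we have $\frac14\Theta(\tau)\le\Rc(\tau)\le\Theta(\tau)$.
\item[(b)] We have
\[
\frac14\min\Big\{1,\frac{\tau^2}{\Lambda}\Big\}\le\sup_\pi\Rc(\tau)\lesssim\frac{\tau^2\log k}{\Lambda}.
\]
\end{enumerate}
Moreover, the logarithm in (b) is needed. If $k$ is a power of $2$, there are centers with $\Lambda\ge1/4$ such that $\Rc(\tau)\ge1/2$ for equal weights and $\tau^2=1/\log_2k$.
\end{thm}

The proof is in Section~\ref{sec:pfgeom}. Together with Theorem~\ref{thm:cov}, part (b) gives a simple criterion. Efficient clustering succeeds if every mixture of the centers without a majority component has variance $\gg\tau^2\log k$ in some direction. If one such mixture has variance $O(\tau^2)$ in all directions, then for some weights even the oracle has constant error.

\subsubsection{Consequences}

The centers have \emph{doubling constant} $\lambda$ if, in the metric space that they form, every ball is covered by $\lambda$ balls of half its radius. The next result is proved in Appendix~\ref{app:examples}.

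\begin{cor}[Explicit rates]\label{cor:examples}
We have
\[
\Rc(\tau)\lesssim\sum_a\pi_a\min\Big\{1,\frac{\kappa_a\tau^2}{\Delta_a^2}\Big\}
\]
for each of the following choices of $(\kappa_a)$:
\begin{enumerate}
\item[(i)] $\kappa_a$ is the affine dimension of the set of centers, which is at most $\min\{k-1,d\}$;
\item[(ii)] $\kappa_a=\sum_{b\ne a}\Delta_a^2/\Delta_{ab}^2$;
\item[(iii)] $\kappa_a=\lambda^6$.
\end{enumerate}
\end{cor}

By (i), the condition $\Delta^2/\tau^2\gtrsim\min\{k,d\}$ gives a small error in the semi-random model with $n\gtrsim k(d+\log n)$, assuming only second moments. The separation conditions in \cite{FC} and \cite{AV} are $k$ and $\min\{k,d\}\log n$, respectively.

By (iii), the factor $k$ can disappear altogether. For example, the centers $\mu_a=\Delta(e_1+\dots+e_a)$ have affine dimension $k-1$. Their distances are $\Delta\sqrt{|a-b|}$, so their doubling constant is bounded. Hence $\Rc(\tau)\lesssim\tau^2/\Delta^2$ for every $k$ and all weights.

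\subsection{Sub-Gaussian Mixtures}

\begin{thm}[Gaussian oracle bounds relaxation]\label{thm:sg}
There are universal constants $C_0$ and $C$ for which the following holds. Let $t\ge1$ and $c_l=(C_0l\tau^2)^l$. Under Model~\ref{mdl:sg}, the estimator for $\cM(c_1,\dots,c_t)$ satisfies
\[
\E\err\lesssim\min\bigg\{\Rg(C\tau)+k^2e^{-t},\ \ \sum_a\pi_a\sum_{b\ne a}\min_{1\le l\le t}\Big(\frac{Cl\tau^2}{\Delta_{ab}^2}\Big)^{l}\bigg\}+\varepsilon+\frac{ktd^{2t}}n.
\]
In particular, for $\delta\in(0,1)$, $t=\lceil\log(k^2/\delta)\rceil$ and $n\ge ktd^{2t}/\delta$,
\[
\E\err\lesssim\Rg(C\tau)+\varepsilon+\delta.
\]
\end{thm}

The proof is in Section~\ref{sec:pfrandom}. The nearest-center rule gives $\Rg(\tau)\le\sum_a\pi_a\sum_{b\neq a}e^{-\Delta_{ab}^2/(8\tau^2)}$, so the last bound decays exponentially in each pairwise separation. For fixed $t$ the estimator runs in polynomial time, and the second entry of the minimum applies.

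\subsection{Optimality}

\begin{prop}[Lower bounds]\label{prop:lower}\mbox{}
\begin{enumerate}
\item[(a)] Let $n$ labeled points be drawn independently, with labels from $\pi$ and noise from $P_1,\dots,P_k$. Every clustering procedure, even one that knows $\mu$, $\pi$ and the $P_a$, has
\[
\E\err\ge\Bayes(P_1,\dots,P_k)-\sqrt{k\log(n+1)/(2n)}.
\]
\item[(b)] For every $s\in(0,2)$ there are a noise class $\cP$ and arbitrarily large data sets with the following property. There are two choices of centers and equal-sized clusters, each satisfying \eqref{eq:empirical} with $O=\emptyset$ and $R(s\cP)=0$, and every partition has $\err\ge1/4$ relative to one of them.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:lower}. When labels are drawn from $\pi$, our upper bounds apply conditionally with the empirical weights, and $R(\cP)$ is continuous in the weights. Take $\varepsilon=0$ and let $n\to\infty$. Then part (a) and Theorem~\ref{thm:cov} show that the minimax clustering error over noise with bounded covariance is of order $\Rc(\tau)$, for every $\mu$ and $\pi$. By Fact~\ref{fact:scale}, the same is true for centered symmetric noise. For sub-Gaussian noise, part (a) gives the lower bound $\Rg(\tau)$.

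\subsection{Comparison with Existing Results}

Table~\ref{tab} lists conditions under which the error is at most a small constant.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Paper & Noise & Condition & Time\\ \hline\hline
\cite{MVW,FC,GV} & sub-Gaussian & $\Delta^2/\tau^2\gtrsim k$ & polynomial\\ \hline
\cite{AV} & semi-random Gaussian & $\Delta^2/\tau^2\gtrsim\min\{k,d\}\log n$ & polynomial\\ \hline
\cite{DKLP} & bounded covariance & $\Delta^2/\tau^2\gtrsim k$ & polynomial\\ \hline
Theorem~\ref{thm:cov} & bounded covariance & $\Rc(\tau)$ small & polynomial\\ \hline\hline
\cite{HL,KSS,DHPT} & sub-Gaussian & $\Delta^2/\tau^2\gtrsim\log k$ & quasi-polynomial\\ \hline
Theorem~\ref{thm:sg} & sub-Gaussian & $\Rg(C\tau)$ small & quasi-polynomial\\ \hline
\end{tabular}
\caption{Sufficient conditions for equal weights, a common noise level and large $n$.}\label{tab}
\end{table}

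Each of our two conditions is implied by the earlier conditions in its half of the table. Each is also necessary, up to constants, for every individual configuration.

Some earlier results are stronger in other respects. When $\Delta^2/\tau^2\gtrsim k$, the papers \cite{FC,GV} obtain exponential rates in polynomial time from few samples. The algorithm of \cite{DKLP} recovers every cluster, whereas we bound the overall fraction of errors, and it allows an unknown variance for each of the equal-weight clusters. The algorithm of \cite{DKKLT} is much faster than ours.

\section{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

Write $i\sim j$ if $i$ and $j$ lie in the same true block, and define
\[
\cut(Z):=\frac1n\sum_{i\not\sim j}Z_{ij},
\]
where the sum is over ordered pairs. The proof has four steps.

\subsection*{Step 1: the truth is feasible}

For $i,j\in C_a$, let $x_{ij}:=h_i+h_j-\mu_a$. This is symmetric in $i$ and $j$, and $x_{ij}-h_i=h_j-\mu_a$. For $Z=Z^*$ and $i\in C_a$, the law in \eqref{eq:feasible} is therefore the law in \eqref{eq:empirical}. For $i\in O$, let $x_{ii}:=h_i$, which gives the law $\delta_0$. The other meeting points carry no weight. Hence $Z^*\in\cZ(\cP)$.

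\subsection*{Step 2: from feasible solutions to the oracle}

\begin{lem}\label{lem:cut}
Every $Z\in\cZ(\cP)$ satisfies $\cut(Z)\le2\rho$.
\end{lem}
\begin{proof}
Draw a pair $(U,V)$ with $\P\{U=i,V=j\}=Z_{ij}/n$, and let $X:=x_{UV}$. Then $U$ is uniform on $[n]$. Since $Z$ and the meeting points are symmetric, $(U,X)$ and $(V,X)$ have the same law.

Condition on $U\in C_a$, and write
\[
X-\mu_a=(h_U-\mu_a)+(x_{UV}-h_U).
\]
The first term has its law in $\cP$ by \eqref{eq:empirical}. The law of the second term is the average over $i\in C_a$ of the laws in \eqref{eq:feasible}, so it is in $\cP$ by (N1). By (N2), the conditional law $P_a$ of $X-\mu_a$ lies in $2\cP$. For empty $C_a$, put $P_a:=\delta_0$.

Let $f$ be a Bayes rule for $P_1,\dots,P_k$. Say that a pair $(i,x)$ \emph{fails} if $i\in O$, or if $i\in C_a$ and $f(x)\ne a$. Since $|C_a|/n\le\pi_a$,
\[
\P\{(U,X)\text{ fails}\}\le\frac{|O|}n+\Bayes(P_1,\dots,P_k)\le\rho.
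\]
The same bound holds for $(V,X)$. If neither pair fails, then $U$ and $V$ both lie in $C_{f(X)}$. Thus $\cut(Z)=\P\{U\not\sim V\}\le2\rho$.
\end{proof}

\subsection*{Step 3: from the cut to the $\ell_1$ error}

Rows of $Z^*$ are equal within a true block and are at $\ell_1$ distance $2$ otherwise. Lemma~\ref{lem:cut} therefore gives
\[
\Psi(Z^*)=2\sup_{W\in\cZ(\cP)}\cut(W)\le4\rho.
\]
By Step 1, it follows that $\Psi(\Zh)\le4\rho+\eta$. Step 1 also allows us to take $W=Z^*$ in the definition of $\Psi(\Zh)$. Since $Z^*$ has unit row sums, the triangle inequality gives
\begin{equation}\label{eq:first}
\frac1n\|\Zh-Z^*\Zh\|_1\le\frac1n\sum_{i,j}Z^*_{ij}\|\Zh_{i\bullet}-\Zh_{j\bullet}\|_1\le4\rho+\eta.
\end{equation}

Now let $M\ge0$ be any matrix with unit row sums such that $M_{ij}\le Z^*_{ij}$ whenever $i\sim j$. The entries of $M-Z^*$ sum to zero. They are nonpositive inside the true blocks and equal to $M_{ij}$ outside. Hence
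\begin{equation}\label{eq:second}
\frac1n\|M-Z^*\|_1=2\cut(M).
\end{equation}
For $i$ in a true block $B$ we have $(Z^*\Zh)_{ij}=|B|^{-1}\sum_{l\in B}\Zh_{lj}\le1/|B|$, because $\Zh$ has unit column sums. The same formula shows that $\cut(Z^*\Zh)=\cut(\Zh)$. Applying \eqref{eq:second} to $M=Z^*\Zh$, we get $\frac1n\|Z^*\Zh-Z^*\|_1\le4\rho$. Adding \eqref{eq:first} proves the first bound of the theorem.

Corollary~\ref{cor:equal} follows from Lemma~\ref{lem:cut} and \eqref{eq:second} with $M=Z$.

\subsection*{Step 4: rounding}

This step follows \cite{MMV,FC}. Call $i$ \emph{good} if $\|\Zh_{i\bullet}-Z^*_{i\bullet}\|_1<1/3$, and let $D$ be the set of the other indices. Then $|D|\le3\|\Zh-Z^*\|_1$. Good indices in the same true block have rows at distance less than $2/3$. Good indices in different true blocks have rows at distance more than $4/3$. Consequently, no output set contains good indices from two true blocks.

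Suppose that $G_a:=C_a\setminus D$ is nonempty, and let $B_a$ be the first output set that meets $G_a$. The sets $B_a$ are distinct, and $B_a\subseteq G_a\cup D$. When $B_a$ was chosen, all of $G_a$ was still in $V$, and $B(i)\supseteq G_a$ for each $i\in G_a$. Hence $|B_a|\ge|G_a|$, which gives
\[
|B_a\cap C_a|\ge|G_a|-|B_a\cap D|.
\]
Summing over $a$ yields $\sum_a|B_a\cap C_a|\ge n-|O|-2|D|$. Therefore $\err\le|O|/n+6(8\rho+\eta)\le49\rho+6\eta$.\qed

\section{Proof of Theorems \ref{thm:cov} and \ref{thm:sg}}\label{sec:pfrandom}

In both proofs we move a few indices into $O$ so that \eqref{eq:empirical} holds for subsets $C_a\subseteq C_a^*$. This is done only in the analysis. The error relative to $(C_a^*)$ is at most the error relative to $(C_a)$.

\subsection{Proof of Theorem \ref{thm:cov}}

We need the following lemma, which is proved in Appendix~\ref{app:trim}.

\begin{lem}\label{lem:trim}
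Let $g_1,\dots,g_N\in\R^d$ be independent with $\E g_ig_i^\top\preceq\tau^2I$, and let $d_0\ge d$. With probability at least $1-e^{-d_0}$, one can discard at most $21d_0$ of the vectors so that the others satisfy $\sum_ig_ig_i^\top\preceq22N\tau^2I$.
\end{lem}

Apply the lemma to each cluster with $d_0:=d+2\log n$. Since $k\le n$, all the applications succeed with probability at least $1-1/n$. Move the discarded indices and the replaced indices into $O$. If a cluster has lost more than half of its indices, move the rest of it into $O$ as well. Then $|O|\le2(\varepsilon n+21kd_0)$. Each remaining nonempty set $C_a$ satisfies
\[
\frac1{|C_a|}\sum_{i\in C_a}\alpha_i^2g_ig_i^\top\preceq44\tau^2I,
\]
which is \eqref{eq:empirical} for $\cP=\cM(44\tau^2)$. By Fact~\ref{fact:scale}, $R(2\cP)\le176\,\Rc(\tau)$. Theorem~\ref{thm:main} with $\eta=1/n$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:sg}}

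We use two known results.

\begin{fact}[Certifiability of sub-Gaussian laws \cite{DHPT}]\label{fact:dhpt}
There is a universal constant $C$ such that, for every $g_i$ as in Model~\ref{mdl:sg} and every $l\ge1$, the polynomial $(Cl\tau^2)^l\|u\|^{2l}-\E\ip{g_i}{u}^{2l}$ is SoS.
\end{fact}

\begin{fact}[Talagrand's comparison {\cite[Theorems 8.5.5 and 8.6.1]{Ver}}]\label{fact:tal}
Let $T\subset\R^d$ be finite with $0\in T$. Let $(X_u)_{u\in T}$ satisfy $X_0=0$ and $\|X_u-X_{u'}\|_{\psi_2}\le K\|u-u'\|$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Let $\gamma\sim\mathcal N(0,I)$. For each $v\ge0$, with probability at least $1-2e^{-v^2}$,
\[
\max_{u\in T}|X_u|\le CK\Big(\E\max_{u\in T}\ip{\gamma}{u}+v\max_{u\in T}\|u\|\Big).
\]
\end{fact}

\paragraph{Verifying \eqref{eq:empirical}.}
Fix a cluster $C_a^*$ of size $N$. Let $M_l$ be the matrix $\frac1N\sum_{i\in C_a^*}g_i^{\otimes l}(g_i^{\otimes l})^\top$ minus its expectation. By independence and the sub-Gaussian moment bounds for the coordinates,
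\[
\E\|M_l\|_F^2\le\frac1N\max_i\E\|g_i\|^{4l}\le\frac{d^{2l}(Cl\tau^2)^{2l}}N.
\]
So with probability at least $1-td^{2t}/N$ we have $\|M_l\|_F\le(Cl\tau^2)^l$ for all $l\le t$. The polynomial $\|M_l\|_F\|u\|^{2l}-(u^{\otimes l})^\top M_lu^{\otimes l}$ is SoS. On this event, Fact~\ref{fact:dhpt} thus shows that
\[
2(Cl\tau^2)^l\|u\|^{2l}-\frac1N\sum_{i\in C_a^*}\ip{g_i}{u}^{2l}\quad\text{is SoS for all }l\le t.
\]
Deleting a vector, or multiplying it by $\alpha_i$, adds a nonnegative multiple of a square to this polynomial.

Move into $O$ the clusters for which the event fails, the replaced indices, and the clusters in which more than half of the points were replaced. Then $\E|O|\le ktd^{2t}+2\varepsilon n$. With $C_0:=4C$, condition \eqref{eq:empirical} holds for $\cM:=\cM(c_1,\dots,c_t)$. By Theorem~\ref{thm:main}, it remains to bound $R(2\cM)$.

\paragraph{Bounding the oracle error.}
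Rescale so that $4C_0\tau^2=1$. Every law in $2\cM$ then satisfies
\begin{equation}\label{eq:moments}
\E\ip{\xi}{u}^{2l}\le l^l\|u\|^{2l},\qquad l\le t.
\end{equation}
The nearest-center rule mislabels $\mu_a+\xi$ only if $\ip{\xi}{\mu_b-\mu_a}\ge\Delta_{ab}^2/2$ for some $b\ne a$. For a given $b$, Markov's inequality bounds the probability of this by $\min_{l\le t}(4l/\Delta_{ab}^2)^l$. This gives the second entry of the minimum.

For the first entry, let $L$ be a large universal constant. Let $f$ be the Bayes rule for noise $\mathcal N(0,L^2I)$, and let $p_a>0$ be its error on cluster $a$, so that $\sum_a\pi_ap_a=\Rg(L)$. Since $L$ is a constant multiple of $\tau$, it suffices to show that every $\xi$ satisfying \eqref{eq:moments} has
\begin{equation}\label{eq:transfer}
\P\{f(\mu_a+\xi)\ne a\}\le4p_a+k^2e^{-t}.
\end{equation}
We may assume that $p_a<1/4$. There are numbers $\theta_b$ such that $f(\mu_a+x)=a$ if $\ip{x}{\mu_b-\mu_a}<\theta_b$ for all $b\ne a$, and $f(\mu_a+x)\ne a$ if one of these inequalities is strictly reversed. Since $p_a<1/2$, each $\theta_b$ is positive. Let
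\[
T:=\{0\}\cup\{(\mu_b-\mu_a)/\theta_b:b\ne a\},\qquad r:=\max_{u\in T}\|u\|,\qquad v:=\sqrt{\log(2/p_a)}.
\]
Then $\P\{\max_{u\in T}\ip{\gamma}{u}>1/L\}\le p_a$. Taking $u$ of norm $r$, we see that $1/(Lr)$ is at least the upper $p_a$-quantile of $\mathcal N(0,1)$. This quantile is $\gtrsim v$ because $p_a<1/4$, so $vr\lesssim1/L$. Moreover, the maximum has median at most $1/L$. By Gaussian concentration, its mean is at most $1/L+Cr\lesssim1/L$.

Let $\mathcal E$ be the event that $|\ip{\xi}{u-u'}|\le\sqrt{et}\,\|u-u'\|$ for all $u,u'\in T$. By \eqref{eq:moments} with $l=t$, we have $\P(\mathcal E^c)\le k^2e^{-t}$. The process $X_u:=\ip{\xi}{u}\mathbf 1_{\mathcal E}$ satisfies
\[
\E|X_u-X_{u'}|^{2l}\le(el)^l\|u-u'\|^{2l}\qquad\text{for all }l\ge1.
\]
For $l\le t$ this follows from \eqref{eq:moments}, and for $l>t$ from the definition of $\mathcal E$. So Fact~\ref{fact:tal} applies with a universal $K$. With probability at least $1-p_a$, it gives $\max_u|X_u|\le C/L$, which is less than $1$ for large $L$. If $\mathcal E$ also holds, then $f(\mu_a+\xi)=a$. This proves \eqref{eq:transfer}.\qed

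\section{Proof of Theorem \ref{thm:geom}}\label{sec:pfgeom}

\subsection{Proof of Part (a)}

Write $q_a(x):=(x-\mu_a)^\top Q_a(x-\mu_a)$. Given disjoint ellipsoids, label the points of $E_a$ by $a$. By Markov's inequality, the error on a cluster $a\in T$ is at most $\E q_a(\mu_a+\xi)\le\tau^2\Tr Q_a$. Hence $\Rc(\tau)\le\Theta(\tau)$.

For the lower bound, let $\Theta'$ be the value of the program
\begin{equation}\label{eq:primal}
\begin{aligned}
\min_{\beta_a\ge0,\ Q_a\succeq0}\ &\sum_a\pi_a(\beta_a+\tau^2\Tr Q_a)\\
\text{s.t.}\ \ &\beta_a+\beta_b+q_a(x)+q_b(x)\ge1\quad\text{for all }x\in\R^d\text{ and }a<b.
\end{aligned}
\end{equation}
Given a feasible point, let $T:=\{a:\beta_a<1/4\}$. The ellipsoids with matrices $4Q_a$, $a\in T$, are disjoint. Also $\pi_a\le4\pi_a\beta_a$ for $a\notin T$. It follows that $\Theta(\tau)\le4\Theta'$.

For each pair, the constraint in \eqref{eq:primal} is a linear matrix inequality of order $d+1$. The point $\beta_a=1$, $Q_a=I$ is strictly feasible, so the dual SDP attains the value $\Theta'$. The dual variables are linear functionals $L_{ab}=L_{ba}$ on quadratic polynomials in $x$, nonnegative on squares. With $z_{ab}:=L_{ab}(1)$, an optimal dual solution satisfies
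\[
\sum_{a<b}z_{ab}=\Theta',\qquad\sum_{b\ne a}z_{ab}\le\pi_a,\qquad
\sum_{b\ne a}L_{ab}\big((x-\mu_a)(x-\mu_a)^\top\big)\preceq\pi_a\tau^2I.
\]
When $z_{ab}>0$, let $y_{ab}:=L_{ab}(x)/z_{ab}$. By the Cauchy--Schwarz inequality,
\[
\sum_{b\ne a}z_{ab}(y_{ab}-\mu_a)(y_{ab}-\mu_a)^\top\preceq\pi_a\tau^2I.
\]
Let $P_a$ put mass $z_{ab}/\pi_a$ at $y_{ab}-\mu_a$ for each $b$ with $z_{ab}>0$, and the remaining mass at $0$. Then $P_a\in\cM(\tau^2)$. Any classifier is wrong at $y_{ab}$ for at least one of $a$ and $b$. Hence $\Rc(\tau)\ge\sum_{a<b}z_{ab}=\Theta'\ge\Theta(\tau)/4$.

\subsection{Proof of Part (b)}

\paragraph{Lower bound.}
Let $\pi$ attain the minimum that defines $\Lambda$. Let $A,B\sim\pi$ be independent, and let $\bar\mu:=\E\mu_B$. With probability $\beta:=\min\{1,\tau^2/\Lambda\}$, independently of $(A,B)$, take $\xi=\mu_B-\bar\mu$. Otherwise take $\xi=0$. This law lies in $\cM(\tau^2)$. In the first case the observation $\mu_A+\mu_B-\bar\mu$ is symmetric in $A$ and $B$, and $\P\{A\ne B\}\ge1/2$. So every classifier has error at least $\beta/4$.

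\paragraph{Upper bound.}
We first note that every probability vector $p$ satisfies
\begin{equation}\label{eq:covp}
\|\Cov_p\|_{\rm op}\ge\Lambda\,(1-\max_ap_a).
\end{equation}
This is clear unless some $p_a$ lies in $(1/2,1)$. In that case $p=\theta p'+(1-\theta)\delta_a$, where $\theta=2(1-p_a)$ and $\max_bp'_b=1/2$. The law of total variance gives $\Cov_p\succeq\theta\Cov_{p'}$, which proves \eqref{eq:covp}.

Fix $\zeta>0$ with $\sqrt\zeta\max_a\|\mu_a\|\le1$, and an integer $N$. An \emph{experiment} on an input $x\in\R^d$ has $N$ rounds. In round $j$ it selects a unit vector $v_j$, using past observations and independent randomness, and it observes
\[
y_j=\sqrt\zeta\,\ip{v_j}{x}+\gamma_j
\]
with a fresh $\gamma_j\sim\mathcal N(0,1)$. At the end it outputs a label. Let $e_a$ be the probability that the output is not $a$ when $x=\mu_a$.

Consider a prior $w$ on $[k]$ and the input $\mu_A$ with $A\sim w$. Choose $v_j$ as a top eigenvector of $\Cov_p$, where $p$ is the current posterior of $A$, and finally output the most likely label. Let $b_j$ be the expectation of $1-\max_ap_a$ after $j$ rounds. This is the Bayes error given $j$ observations, so it is nonincreasing in $j$.

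Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Condition on the past. The mutual information between $A$ and $y_j$ is at least that between $A$ and the sign of $y_j$. By Pinsker's inequality, the latter is at least
\[
2\Var_{A\sim p}\Phi\big(\sqrt\zeta\,\ip{v_j}{\mu_A}\big)\ge2\varphi(1)^2\zeta\|\Cov_p\|_{\rm op}.
\]
The total information about $A$ is at most $\log k$. By the chain rule and \eqref{eq:covp}, we get $2\varphi(1)^2\zeta N\Lambda\,b_N\le\log k$. Choose $N$ large and $\zeta$ such that
\[
\zeta N=\frac{4\log k}{\varphi(1)^2\Lambda}.
\]
Then $\sum_aw_ae_a=b_N\le1/8$.

The vectors $(e_a)$ attained by experiments form a convex subset of $\R^k$, since an experiment may randomize at the start. We have shown that for every $w$ this set contains a vector with $\sum_aw_ae_a\le1/8$. By the separating hyperplane theorem, some experiment has $\max_ae_a\le1/4$.

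Fix this experiment. Let $\mathbb Q_x$ be the law of its transcript on input $x$, including its internal randomness, and set
\[
K_a:=\zeta\,\E_{\mathbb Q_{\mu_a}}\sum_{j=1}^Nv_jv_j^\top.
\]
Then $\Tr K_a=\zeta N$. The chain rule for relative entropy gives
\[
\mathrm{KL}(\mathbb Q_{\mu_a}\,\|\,\mathbb Q_x)=\tfrac12(x-\mu_a)^\top K_a(x-\mu_a).
\]
Let $E_a$ be the ellipsoid with matrix $Q_a:=4K_a$. For $x\in E_a$, Pinsker's inequality shows that $\mathbb Q_x$ and $\mathbb Q_{\mu_a}$ are at total variation distance less than $1/4$. On input $x$, the experiment therefore outputs $a$ with probability more than $1/2$. So the $E_a$ are disjoint, and for all weights
\[
\Rc(\tau)\le\Theta(\tau)\le4\tau^2\zeta N\lesssim\tau^2\log k/\Lambda.
\]

\subsection{Necessity of the Logarithm}

Identify $[k]$ with the leaves of a complete binary tree of depth $h=\log_2k$, and index the coordinates by the internal vertices. At each ancestor of $a$, let $\mu_a$ have coordinate $+1$ or $-1$ according to whether the path to $a$ turns left or right. Its other coordinates are $0$.

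Given $p$ with $\max_ap_a\le1/2$, take a deepest vertex whose subtree has mass more than $1/2$. This vertex is internal. The corresponding coordinate takes each of the values $0,1,-1$ with probability at most $1/2$, so its variance is at least $1/4$. Thus $\Lambda\ge1/4$.

Now draw a uniform leaf $A$, a uniform vertex $v$ among its $h$ ancestors, and a uniform leaf $B$ below the other child of $v$. The pair $(A,B)$ is exchangeable, and $A\ne B$. Let $X$ agree with $\mu_A$ on the ancestors of $A$ other than $v$, agree with $\mu_B$ on the ancestors of $B$ other than $v$, and vanish elsewhere. Since $X$ is symmetric in $A$ and $B$, any guess of $A$ from $X$ is wrong with probability at least $1/2$.

Given $A$ and $v$, the vector $X-\mu_A$ has entries in $\{0,\pm1\}$. It is supported on $v$ and the subtree of the child of $v$ that contains $B$. Its second moment matrix is diagonal, because the deeper of any two nonzero coordinates carries a fresh uniform sign. For fixed $A$, these supports are disjoint for the $h$ choices of $v$. Hence $\E[(X-\mu_A)(X-\mu_A)^\top\mid A]\preceq I/h$, and $\Rc(\tau)\ge1/2$ for $\tau^2=1/h$.\qed

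\section{Conclusion}\label{sec:conclusion}

We have shown that a convex relaxation can match an oracle classifier without any separation condition. The feasible solutions of the relaxation are themselves hard instances for the oracle. This reduces the analysis of clustering to a question about a single point with known centers.

Several questions remain open. Our clusters share one noise class. For general weights, unknown cluster-specific variances can make the clustering unidentifiable \cite{DKLP}, but for equal weights an analogue of Theorem~\ref{thm:cov} may hold. We have not determined the optimal dependence on $n$ in Theorems~\ref{thm:cov} and \ref{thm:sg}. We also do not know whether, for sub-Gaussian noise, a small value of $\sup_\pi\Rc$ allows exponentially small error in fixed polynomial time. Finally, the relaxation is large, and a fast algorithm with the same guarantee would be useful.

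\appendix

\section{Proof of Proposition \ref{prop:sdp}}\label{app:sdp}

For each ordered pair $(i,j)$, introduce a linear functional $L_{ij}$ on polynomials of degree at most $2t$ in $r\in\R^d$, required to be nonnegative on squares. Impose the constraints
\begin{gather*}
L_{ij}(1)=Z_{ij}=Z_{ji},\qquad Z\mathbf 1=\mathbf 1,\qquad L_{ij}(h_i+r)=L_{ji}(h_j+r),\\
c_l\|u\|^{2l}-\sum_jL_{ij}\big(\ip{r}{u}^{2l}\big)\ \text{ is SoS in $u$, for all }i\in[n],\ l\le t.
\end{gather*}
These define an SDP of the stated size. Averaging the last constraint over the unit sphere bounds each $L_{ij}(\|r\|^{2l})$, and hence the moment matrices. So the feasible set is compact.

If $Z\in\cZ(\cP)$, then the functionals $L_{ij}(q):=Z_{ij}\,q(x_{ij}-h_i)$ are feasible. Conversely, take a feasible solution. When $Z_{ij}>0$, set $\bar r_{ij}:=L_{ij}(r)/Z_{ij}$ and $x_{ij}:=h_i+\bar r_{ij}$. Then $x_{ij}=x_{ji}$.

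The form $y^{2l}-z^{2l}-2lz^{2l-1}(y-z)$ is nonnegative by convexity, so it is SoS. Substitute $y=\ip{r}{u}$ and $z=\ip{\bar r_{ij}}{u}$, and apply $L_{ij}$. Since its moment matrix is positive semidefinite, $L_{ij}$ maps each of these squares to an SoS in $u$. The term that is linear in $y-z$ vanishes. Therefore
\[
L_{ij}\big(\ip{r}{u}^{2l}\big)-Z_{ij}\ip{\bar r_{ij}}{u}^{2l}\quad\text{is SoS in }u.
\]
When $Z_{ij}=0$, the polynomial $L_{ij}(\ip{r}{u}^{2l})$ is itself SoS. Summing over $j$ gives \eqref{eq:feasible}.

Finally, $|\Psi(Z)-\Psi(Z')|\le\frac2n\|Z-Z'\|_1\le2\|Z-Z'\|_F$, and $\cZ(\cP)$ has Frobenius diameter at most $2\sqrt n$. The projected subgradient method thus reaches accuracy $1/n$ in $O(n^3)$ steps. Each step uses one SDP to find a maximizing $W$ in \eqref{eq:program}, and one to project onto $\cZ(\cP)$.\qed

\section{Proof of Corollary \ref{cor:examples}}\label{app:examples}

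In each case we construct disjoint ellipsoids with $\Tr Q_a\lesssim\kappa_a/\Delta_a^2$. The result then follows from Theorem~\ref{thm:geom}(a) with $T=\{a:\tau^2\Tr Q_a\le1\}$.

For (i), let $\Pi$ be the projection onto the span of the differences of the centers, and take $Q_a=4\Pi/\Delta_a^2$. For (ii), take $Q_a=4\sum_{b\ne a}(\mu_b-\mu_a)(\mu_b-\mu_a)^\top/\Delta_{ab}^4$. In both cases $E_a$ lies in the open Voronoi cell of $\mu_a$.

For (iii) and each $r\in\{2^j:j\in\mathbb Z\}$, let $\mathcal N_r$ be a maximal set of centers with pairwise distances greater than $r/8$. Let $\Pi_{a,r}$ be the projection onto the span of the differences of the points of $\mathcal N_r$ within $3r$ of $\mu_a$. The ball of radius $3r$ is covered by $\lambda^6$ balls of radius $3r/64$, each containing at most one point of $\mathcal N_r$. So $\Tr\Pi_{a,r}\le\lambda^6$, and the matrix
\[
Q_a:=16\sum_{r>\Delta_a/2}\Pi_{a,r}/r^2
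\]
has trace $\lesssim\lambda^6/\Delta_a^2$.

Given $a\ne b$, choose $r$ with $r\le\Delta_{ab}<2r$. This scale occurs in both $Q_a$ and $Q_b$. Choose $\nu_a,\nu_b\in\mathcal N_r$ within $r/8$ of $\mu_a$ and $\mu_b$, and let $u$ be the unit vector along $\nu_b-\nu_a$. Then $u$ lies in the ranges of both $\Pi_{a,r}$ and $\Pi_{b,r}$, and
\[
\ip{u}{\mu_b-\mu_a}\ge\|\nu_b-\nu_a\|-r/4\ge r/2.
\]
Every $x\in E_a$ has $|\ip{u}{x-\mu_a}|<r/4$, and likewise for $b$. Hence $E_a\cap E_b=\emptyset$.\qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

(a) Condition on the data and on the randomness of the procedure. The labels are then independent. There are at most $(n+1)^k$ choices of $(B_a)$ in the definition of $\err$. For each choice, the fraction of errors is an average of $n$ independent indicators. Its conditional mean is at least
\[
\frac1n\sum_i\Big(1-\max_a\P\{i\text{ has label }a\mid h_i\}\Big),
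\]
and this quantity has expectation $\Bayes(P_1,\dots,P_k)$. By Hoeffding's lemma, the largest downward deviation among all the choices has expectation at most $\sqrt{k\log(n+1)/(2n)}$.

(b) Let $\cP$ consist of the laws supported on the closed unit disc in $\R^2$. Place $N$ data points at each vertex of a regular $2k$-gon with side length $2$. Each of the two sets of alternate edges defines $k$ clusters, with centers at the midpoints of the edges, and \eqref{eq:empirical} holds for both. In both cases $\Delta=4\cos^2(90^\circ/k)$, which exceeds $2s$ for large $k$. Then $R(s\cP)=0$.

A cluster of the first kind and a cluster of the second kind share at most $N$ points. So in any partition, each of the at most $k$ matched blocks contains at most $N$ points that count as correct for both choices. This is at most $n/2$ points in total, so the two errors sum to at least $1/2$.\qed

\section{Proof of Lemma \ref{lem:trim}}\label{app:trim}

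We use the barrier method of \cite{BSS}, with random shifts as in \cite{SV}. Assume that $\tau=1$, and let $\phi:=d_0/N$. Start from $A=0$ and $u=N$, and process the vectors in order. We maintain the conditions
\[
B:=(uI-A)^{-1}\succ0,\qquad\Tr B\le\phi.
\]
For the next vector $g$, let $s:=4g^\top B^2g/\Tr B^2$. Given the past, $\E s\le4$ and $\E g^\top Bg\le\phi$. Discard $g$ if $g^\top Bg>1/2$ or $s>1/\phi$, which has conditional probability at most $6\phi$. Otherwise replace $(A,u)$ by $(A+gg^\top,u+s)$.

To check the conditions, let $B':=((u+s)I-A)^{-1}$, with the old values of $A$ and $u$. This matrix commutes with $B$, and $B/2\preceq B'\preceq B$ because $s\|B\|_{\rm op}\le1$. Hence
\[
\Tr B-\Tr B'=s\Tr(BB')\ge2g^\top B^2g.
\]
Since $g^\top B'g\le1/2$, adding $gg^\top$ to $A$ preserves positive definiteness. By the Sherman--Morrison formula, it raises the trace of the inverse by
\[
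\frac{g^\top B'^2g}{1-g^\top B'g}\le2g^\top B^2g.
\]
So both conditions are preserved.

Let $X_i:=1$ if $g_i$ is discarded, and $X_i:=\phi s$ otherwise. Then $X_i\in[0,1]$, and its conditional mean is at most $10\phi$. Since $e^x\le1+2x$ on $[0,1]$, we get $\E\exp(\sum_iX_i)\le e^{20d_0}$. Hence $\sum_iX_i\le21d_0$ with probability at least $1-e^{-d_0}$. On this event at most $21d_0$ vectors are discarded, and at the end $A\prec uI$ with $u\le N+21d_0/\phi=22N$.\qed

\end{document}
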